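# Selecting Vertex Disjoint Paths: A Trichotomy for Classes of Networks Closed under Rooted Minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the location of the terminals governs the complexity of selecting vertex disjoint paths from given sets of paths, in networks that need not be planar. Suppose we are given a bound $b$ on the side length of grid minors that have a terminal in every branch set. We show that a maximum weight selection can then be computed in time $N^{\mathrm{poly}(b)}$, where $N$ counts vertices and given paths. If clique minors rooted at the terminals have bounded order, the exponent drops to $O(b)$, even when the paths are replaced by arbitrary connected sets containing a terminal. This is optimal under the Exponential Time Hypothesis. As a consequence, every class of networks closed under rooted minors is of one of three types. Maximization is polynomial, or it is NP-hard and has a quasi-polynomial time approximation scheme, or it is NP-hard to approximate within $k^{1-\varepsilon}$ for $k$ terminal pairs. Unless P = NP, it is polynomial exactly if the class misses some planar network.

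**Keywords and phrases** algorithms, complexity, disjoint paths, graph minors, railways, routing

## 1 Introduction

A dispatcher who reroutes trains chooses each route from a short list prepared in advance. Flier, Mihalák, Schöbel, Widmayer, and Zych [7] modeled this as the selection of vertex disjoint paths from given sets in a plane graph. They showed that the problem is NP-hard in general, but polynomial if all sources and all targets lie on two separate arcs of the outer face. Their results raise a general question: *which locations of the terminals make the problem tractable?*

An answer in terms of faces cannot be complete. Stations have bridges and tunnels, and trains also start at platforms in the interior. We therefore allow arbitrary graphs. We assume only that the admissible networks remain admissible when tracks are removed or contracted, or when a terminal is given up. Under this assumption we answer the question completely. The only obstruction is a large grid minor with a terminal in each of its branch sets.

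### 1.1 Related Work

The case of terminals anywhere on the outer face was left open in [7]; see also the journal version [8]. It is an independent set problem in outerstring graphs, which Keil, Mitchell, Pradhan, and Vatshelle [12] solved in polynomial time for a given representation. Marx and Pilipczuk [14] select $k$ disjoint connected sets in a planar graph in time $N^{O(\sqrt k)}$. Both algorithms depend on a plane embedding. A quasi-polynomial time approximation scheme (QPTAS) is known for planar graphs [16], and Bonnet and Chang [4] extended it to all conflict graphs that exclude an induced minor.

The structure of graphs without a large rooted grid is described in [17, 10]. Protopapas, Thilikos, and Wiederrecht [17] suggest that the size of such a grid, the *bidimensionality* of the terminals, may yield complexity dichotomies; see [3] for one on terminal cyclability. Their meta-theorems concern problems defined by a logical formula on a graph with a fixed number of marked sets. Our input contains an unbounded list of permitted paths, which may overlap arbitrarily. To our knowledge, no classification was known for this problem.

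We use several known ideas. Separators made of a few solution objects and a few connecting paths come from [14], where they are read off a Voronoi diagram. We obtain ours from a depth-first search tree, which needs no embedding. Dynamic programming over the components left by separators goes back to [1]. Building a clique minor from jumps over a grid is a technique of Robertson and Seymour [18].

### 1.2 Problem Definition

A *network* is a pair $(G,T)$, where $G$ is an undirected graph on $n$ vertices and $T\subseteq V(G)$ is the set of *terminals*. An instance consists of a network whose terminals form $k\ge 1$ pairs $\{s_i,t_i\}$, and of nonempty sets $\mathcal P_i$ of $s_i$-$t_i$-paths. We put $p=\max_i|\mathcal P_i|$. As in [7], there are three goals.

**Decision Problem (D-VDP):** Decide whether one path can be chosen from every $\mathcal P_i$ so that the chosen paths are vertex disjoint.

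**Maximization Problem (M-VDP):** Choose as many vertex disjoint paths from $\bigcup_i\mathcal P_i$ as possible.

**Routing-in-Rounds Problem (R-VDP):** Choose one path from every $\mathcal P_i$ and split the chosen paths into as few *rounds* of vertex disjoint paths as possible.

Our algorithms solve a more general problem. We are given a family $\mathcal R$ of *routes*, which are connected vertex sets that each contain a terminal, and a weight for each route. A *packing* is a set of pairwise disjoint routes, and we look for a packing of maximum weight. This includes M-VDP, since two paths of the same pair always meet. We write $N=n+|\mathcal R|$ and count arithmetic operations on weights at unit cost.

A *model* of a graph $H$ in $G$ consists of disjoint connected *branch sets*, one for each vertex of $H$, such that adjacent vertices have adjacent branch sets. It is *rooted* if every branch set contains a terminal. We define two parameters.

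- $b(G,T)$ is the largest $r$ such that the $r\times r$ grid has a rooted model.
- $h(G,T)$ is the largest $r$ such that $K_r$ has a rooted model.

Clearly $b(G,T)\le\sqrt{|T|}$ and $h(G,T)<(b(G,T)+1)^2$. If $G$ is plane and $f$ faces cover the terminals, then $b(G,T)=O(\sqrt f)$, because an inner face of a grid has only four vertices. Deleting a vertex lowers $b(G,T)$ by at most one. So the parameter stays bounded if a bounded number of bridges is added to such a network.

A class of networks is *closed under rooted minors* if it is closed under deleting vertices and edges, removing vertices from $T$, and contracting edges. A contracted edge becomes a terminal if one of its ends was a terminal. Such a class is of

- *type 1* if $b$ is bounded on it,
- *type 2* if $b$ is unbounded and $h$ is bounded,
- *type 3* if $h$ is unbounded.

▶ **Remark.** Every planar graph is a minor of a grid, and every graph is a minor of a clique. Hence a class of type 2 contains all planar networks, and a class of type 3 contains all networks. A class is of type 1 exactly if it misses some planar network.

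### 1.3 Overview of the paper

Section 2 contains the lower bounds for the decision problem. Section 3 contains our two algorithms (Theorems 7 and 12) and the classification (Theorem 13). Section 4 treats routing in rounds. Table 1 collects the results. The NP-hardness of D-VDP and M-VDP on planar networks is from [7].

| | D-VDP | M-VDP | R-VDP |
|---|---|---|---|
| Type 1 | polynomial | polynomial | $(1+\ln k)$-approximable |
| Type 2 | NP-complete; best exponent of $N$ is $\Theta(\sqrt k)$ | NP-hard; QPTAS | $O(\log k)$-approximable in quasi-polynomial time |
| Type 3 | NP-complete; best exponent of $N$ is $\Theta(k)$ | NP-hard within $k^{1-\varepsilon}$ | NP-hard within $k^{1-\varepsilon}$ |

**Table 1** Results for classes closed under rooted minors. The lower bounds on exponents assume the Exponential Time Hypothesis (ETH).

## 2 D-VDP: Decision Problems

The algorithms for D-VDP follow from those for M-VDP in Section 3. Here we prove the matching lower bounds. On classes of types 2 and 3, D-VDP is NP-complete for $p\ge3$ by [7, Theorem 1].

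We first reduce from Grid Tiling with $\le$. Given sets $S_{ij}\subseteq\{1,\dots,m\}^2$ for $1\le i,j\le r$, this problem asks for pairs $(x_{ij},y_{ij})\in S_{ij}$ with $x_{ij}\le x_{i+1,j}$ and $y_{ij}\le y_{i,j+1}$. Under ETH it has no algorithm with running time $g(r)m^{o(r)}$ for any computable $g$ [5, Chapter 14].

▶ **Theorem 1.** *Under ETH, D-VDP on planar networks cannot be solved in time $g(k)N^{o(\sqrt k)}$, nor in time $g(b)N^{o(b)}$ for a given bound $b\ge b(G,T)$, for any computable $g$.*

**Proof.** Draw a board of $r\times r$ cells. Along every side of a cell, draw a *side path* $v_1,\dots,v_{m+1}$ that avoids the corners. Adjacent cells share the side path between them.

Each $(x,y)\in S_{ij}$ determines one *segment* on each side of cell $(i,j)$. On the side facing $(i+1,j)$ it is $v_1,\dots,v_x$. On the side facing $(i-1,j)$ it is $v_{x+1},\dots,v_{m+1}$. On the other two sides the segments are defined in the same way from $y$. On each side, all segments of the cell contain the same end of the side path, which we call the *anchor*.

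Inside the cell, place vertices $z_0,\dots,z_4$ near the corners in cyclic order, with $z_0$ and $z_4$ at the same corner. These two form a terminal pair. For the side between $z_{a-1}$ and $z_a$, join the one nearer to the anchor to the anchor, and join the other to all vertices of the side path. The resulting graph is plane. The path for $(x,y)$ visits $z_0,\dots,z_4$ in order and traverses the four segments in between.

Paths for $(x,y)\in S_{ij}$ and $(x',y')\in S_{i+1,j}$ are disjoint exactly if $x\le x'$, and likewise in the other direction. Paths of non-adjacent cells are disjoint. So the two instances are equivalent. We have $k=r^2$, $b(G,T)\le\sqrt2\,r$, and $N=O(r^2m^2)$. ◀

▶ **Theorem 2.** *On a class of type 3, D-VDP cannot be solved in time $g(k)N^{o(k)}$ for any computable $g$, unless ETH fails. Moreover, every graph is the intersection graph of the paths of an instance with $p=1$ in the class.*

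**Proof.** Let $H$ be a graph whose vertices are partitioned into $V_1,\dots,V_k$. Create terminals $s_i,t_i$ for every $i$, and a vertex $z_e$ for every edge $e$ of $H$. For $v\in V_i$, put into $\mathcal P_i$ a path from $s_i$ to $t_i$ whose inner vertices are the $z_e$ with $v\in e$. Let $G$ be the union of these paths.

Paths of different pairs meet exactly if their vertices are adjacent in $H$. Thus D-VDP asks for an independent set with one vertex from each $V_i$, for which the claimed lower bound is known [5, Chapter 14]. Taking singletons for the $V_i$ proves the second claim. ◀

## 3 M-VDP: Maximization Problems

Both algorithms run the same dynamic program, on different families of separators. We describe it first.

We use rooted tree decompositions, with bags $\beta(d)$. For a node $d$ with parent $d'$, let $V_d$ consist of the vertices that occur in the subtree of $d$ but not in $\beta(d')$. For the root, let $V_d=V(G)$. We write $\partial C$ for the set of neighbors of $C$ outside $C$. The following facts are standard.

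- **(T1)** $\partial V_d\subseteq\beta(d)\cap\beta(d')$.
- **(T2)** $V_d\setminus\beta(d)$ is the disjoint union of the sets $V_e$ over the children $e$ of $d$, and no edge joins two of these sets.
- **(T3)** Every clique lies in a bag, and the nodes whose bags meet a connected set form a subtree.

For $X\subseteq V(G)$, the graph $\mathrm{torso}(G,X)$ is obtained from $G[X]$ by making $\partial K$ a clique for every component $K$ of $G-X$. A tree decomposition of the torso extends to one of $G$: for every $K$, attach a leaf with bag $K\cup\partial K$ to a node whose bag contains $\partial K$. We call these the *outer leaves*.

### 3.1 A dynamic program over separators

Fix a family $\mathcal S$ of vertex sets, an integer $q\ge1$, and a packing $I$. For a vertex set $Z$, let $Z^+$ be the union of $Z$ and all routes of $I$ that meet $Z$. We call $Z$ *$q$-light* if it meets at most $q$ routes of $I$, and $Z^+$ is the union of these routes and at most $q$ members of $\mathcal S$.

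A non-root leaf of a tree decomposition is *idle* if every route of $I$ that meets its bag also meets the bag of its parent. A tree decomposition is *$q$-light for $I$* if all nodes other than idle leaves have $q$-light bags.

▶ **Lemma 3.** *Given $\mathcal S$ and $q$, one can compute in time $(N+|\mathcal S|)^{O(q)}$ a packing that is at least as heavy as every packing for which $G$ has a $q$-light tree decomposition.*

**Proof.** Let $\mathcal Z$ consist of all unions of at most $q$ routes and at most $q$ members of $\mathcal S$, including the empty set. Let $\mathcal C$ consist of all components of the graphs $G-Z$ with $Z\in\mathcal Z$.

A *move* at $C\in\mathcal C$ is a pair $(Z,J)$ with three properties:

- $Z\in\mathcal Z$ meets $C$.
- $J$ is a packing of at most $q$ routes contained in $Z\cap C$.
- All components of $G[C\setminus Z]$ belong to $\mathcal C$. We say that the move *produces* them.

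There is also an empty move, which selects and produces nothing. In order of increasing $|C|$, we compute

$$\mathrm{val}(C)=\max_{\text{moves at }C}\Big(w(J)+\sum_{C'\text{ produced}}\mathrm{val}(C')\Big),$$

where $w$ denotes weight. By induction, $\mathrm{val}(C)$ is the weight of a packing inside $C$, which we store. The output is the union of the packings stored for the components of $G$. The running time is as claimed.

Now let $G$ have a $q$-light tree decomposition for $I$. Replace every bag $Z$ by $Z^+$. By (T3), this is again a tree decomposition, and from now on $\beta$ and $V_d$ refer to it. All bags other than those of idle leaves belong to $\mathcal Z$. By (T1), every component $C$ of $G[V_d]$ therefore belongs to $\mathcal C$. Let $I_C$ be the set of routes of $I$ inside $C$. We prove $\mathrm{val}(C)\ge w(I_C)$ by induction from the leaves.

If $d$ is an idle leaf, then $I_C$ is empty. Suppose it is not an idle leaf. If $C$ misses $\beta(d)$, then by (T2) it is a component of $G[V_e]$ for a child $e$, and we are done.

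Otherwise, let $J$ consist of the routes of $I_C$ that meet $\beta(d)$. There are at most $q$ of them, and they lie inside $\beta(d)$. By (T2), every component of $G[C\setminus\beta(d)]$ is a component of $G[V_e]$ for a child $e$. Hence $(\beta(d),J)$ is a move. Every route of $I_C\setminus J$ lies in one of the components it produces, so the induction hypothesis gives the claim. The case of the root proves the lemma. ◀

The family $\mathcal S$ must be fixed before the packing is known. For a graph $F$, fix a depth-first search forest. Let $\mathcal S(F)$ consist of the vertex sets of all *vertical paths*, which lead from a vertex to one of its descendants, and of all *full subtrees*, which consist of a vertex and all its descendants. This family has $O(|V(F)|^2)$ members.

▶ **Lemma 4.** *Let $I$ be a family of disjoint connected sets in $F$. Then $V(F)$ can be partitioned into the members of $I$, vertical paths called* spokes, *and full subtrees called* stubs, *such that:*

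1. *Every spoke $P$ has a neighbor $v_P$ in a member of $I$, and the vertices $v_P$ are distinct.*
2. *No two stubs are adjacent.*
3. *Every stub is adjacent to a spoke or to a member of $I$, or it is a component of $F$.*

**Proof.** Let $M$ be the union of the members of $I$. Call a vertex *live* if its full subtree meets $M$. The other vertices split into maximal full subtrees, which are the stubs. Every edge of $F$ joins an ancestor and a descendant, which gives (2). The top vertex of a stub is a root or has a live parent, which gives (3).

Every live vertex $v\notin M$ has a live child. Fix one and call it $c(v)$. The edges $v\,c(v)$ with both ends outside $M$ partition the live vertices outside $M$ into vertical paths, possibly of length zero. These are the spokes. If $v$ is the lowest vertex of a spoke $P$, then $v_P=c(v)$ lies in $M$. Different spokes give different vertices $v_P$, because a vertex has only one parent. ◀

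Contracting each part of this partition to a vertex gives the *quotient* of $F$ by $I$.

### 3.2 M-VDP-NoGrid: No large rooted grid

In this section every route is the vertex set of a path. We need the following grid theorem. It goes back to Marx, Seymour, and Wollan [15]; the form below is the one-color case of [17, Theorem 1.3].

▶ **Proposition 5.** *There is a constant $c_0$ such that for every $r\ge2$, every graph $Q$, and every $R\subseteq V(Q)$, one of the following holds.*

- *$Q$ has a model of the $r\times r$ grid in which every branch set of the first column meets $R$.*
- *There is a set $X$ with $R\subseteq X\subseteq V(Q)$ such that $\mathrm{torso}(Q,X)$ has treewidth at most $r^{c_0}$.*

The next lemma excludes the first outcome for quotients. For an integer $b\ge1$, put

$$s=b+1,\qquad t=s^2,\qquad \ell=t^3(t+2),\qquad r=t\ell .$$

▶ **Lemma 6.** *Let $b(G,T)\le b$, let $I$ be a packing of paths, and let $Q$ be the quotient of $G$ by $I$. Then $Q$ has no model of the $r\times r$ grid in which every branch set of the first column contains a route of $I$.*

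**Proof.** Suppose there is such a model. We call its branch sets *cells* and also view them as connected sets of $G$. Each route of $I$ is a single vertex of $Q$, so it lies inside one cell or is disjoint from all cells. We construct a rooted model of the $s\times s$ grid in $G$, which is a contradiction.

Divide the grid into $s\times s$ subgrids of side $s\ell$. If each of them contains a route, they form the desired model. So one of them contains no route. Divide this subgrid into $s\times s$ *blocks* of side $\ell$.

In each block we mark $t^3$ *sites*. The $i$-th site consists of the two cells in row $t$ and columns $i(t+2)-1$ and $i(t+2)$ of the block. Thus $t$ columns without sites precede every site.

An edge of $Q$ joins the two cells of a site. Its ends are not routes, and by Lemma 4(2) they are not both stubs. So the site contains a spoke $P$. Fix one, and say that the site *sees* the route containing $v_P$.

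*Case 1: the sites of every block see at least $t$ different routes.* There are $t$ blocks, so we can greedily choose different routes, one seen from each block. No block meets any route. Adding each chosen route to its block gives a rooted model of the $s\times s$ grid.

*Case 2: the sites of some block see fewer than $t$ routes.* Then one route $P^*$ is seen by at least $t(t-1)$ sites of this block. By Lemma 4(1), these sites give different vertices $v_P$ on the path $P^*$. Take $t(t-1)$ of these vertices, order them along $P^*$, and pair the first with the second, the third with the fourth, and so on. This yields $\binom t2$ disjoint subpaths of $P^*$. Name them $L_{ij}$ for $1\le i<j\le t$. Give label $i$ to the site belonging to one end of $L_{ij}$, and label $j$ to the site belonging to the other end.

We now lay $t$ disjoint paths in the grid, called *wires* and numbered from the top. The route $P^*$ lies in at most one cell, and that cell is outside the block. So the first $t$ rows of the block or the next $t$ rows, extended to the left up to the first column, avoid $P^*$. The wires start in the first column and follow these rows to the block.

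Inside the block, $t$ consecutive columns suffice to move the wires from $t$ consecutive rows to any other $t$ consecutive rows. Each wire makes one vertical move in a column of its own, and the wire that leads in the direction of the move goes first. In front of a site with label $i$, we move the wires to rows $t-i+1,\dots,2t-i$ of the block. Wire $i$ then passes through the site.

Viewed in $G$, the wires are disjoint connected sets that avoid $P^*$. Each contains a terminal, because it contains a cell of the first column. Add $L_{ij}$ to wire $i$, for all $i<j$. Wire $i$ remains connected and becomes adjacent to wire $j$. We obtain a rooted model of $K_t$, and hence of the $s\times s$ grid. ◀

▶ **Theorem 7.** *There is an absolute constant $c$ with the following property. Given a network $(G,T)$, weighted routes that are paths, and an integer $b\ge b(G,T)$, a packing of maximum weight can be computed in time $N^{O(b^c)}$.*

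**Proof.** Run the algorithm of Lemma 3 with $\mathcal S=\mathcal S(G)$ and $q=r^{c_0}+1$. Note that $r=O(b^{10})$.

Let $I$ be any packing, let $Q$ be its quotient, and let $R\subseteq V(Q)$ be the set of its routes. By Lemma 6 and Proposition 5, there is $X\supseteq R$ such that $\mathrm{torso}(Q,X)$ has a tree decomposition with bags of size at most $q$. Add the outer leaves, and replace each vertex of $Q$ by the part it represents. This gives a tree decomposition of $G$.

Every original bag is a union of at most $q$ parts. Spokes and stubs meet no route of $I$, so the bag is $q$-light. The outer leaves are idle, because $R\subseteq X$. Hence the output is at least as heavy as $I$. ◀

The algorithm computes no embedding, minor, or tree decomposition. These occur only in the analysis.

### 3.3 M-VDP-NoClique: No large rooted clique

We now make the exponent linear in $b$ when $h(G,T)$ is bounded, and we allow arbitrary connected routes. Case 2 of Lemma 6 fails for such routes, since a star has no two disjoint subpaths between its leaves. We therefore first remove the few vertices that can act as centers of such stars. This takes three known results. The first is the one-color case of [17, Theorem 1.2].

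▶ **Proposition 8.** *For every $h$ there are an integer $t$ and a polynomial time algorithm that, given a network with $h(G,T)\le h$, computes a set $X\supseteq T$ such that $\mathrm{torso}(G,X)$ has no $K_t$ minor.*

The *adhesion sets* of a tree decomposition are the intersections of adjacent bags. The *completion* of a bag is the graph it induces, with all its adhesion sets made into cliques. An *apex graph* is a graph that can be made planar by deleting one vertex.

▶ **Proposition 9** (Grohe [11, Theorem 4.2 and Lemma 4.4]). *For every $t$ there are an integer $\mu$, an apex graph $\Lambda$, and a polynomial time algorithm with the following property. Given a graph without a $K_t$ minor, it computes a tree decomposition with adhesion sets of size at most $\mu$. For every bag, it also computes at most $\mu$ vertices whose deletion from the completion of the bag leaves a graph without a $\Lambda$ minor.*

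Grohe states that all minors of the remaining graph have linear local treewidth. This excludes a sufficiently large grid with a universal vertex, which we take as $\Lambda$. The vertices to delete are found by enumeration and minor testing [18].

Let $\Gamma_r$ be the $r\times r$ grid with one diagonal added in every inner face, all parallel, and with one corner of degree two joined to all boundary vertices.

▶ **Proposition 10** (Fomin, Golovach, and Thilikos [9]). *For every apex graph $\Lambda$ there is an integer $c_\Lambda$ such that every connected graph without a $\Lambda$ minor and of treewidth at least $c_\Lambda r$ can be transformed into $\Gamma_r$ by edge contractions alone.*

Given a network with $h(G,T)\le h$, we compute $X$ by Proposition 8. We decompose $\mathrm{torso}(G,X)$ by Proposition 9 and add the outer leaves to obtain a rooted tree decomposition of $G$. We call its other nodes *inner*.

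For an inner node $d$ with bag $W_d$, let $A_d$ consist of the vertices from Proposition 9 and of the adhesion set towards the parent. Then $|A_d|\le2\mu$. Define

$$F_d=\mathrm{torso}(G,W_d)-A_d .$$

The neighborhood of a component of $G-W_d$ lies in an adhesion set. It is therefore a clique in the completion of $W_d$; for an outer leaf this holds by the definition of $\mathrm{torso}(G,X)$. Hence $F_d$ has no $\Lambda$ minor.

Fix a packing $I$. The *traces* at $d$ are the nonempty sets $P\cap W_d$, where $P\in I$ avoids $A_d$. They are disjoint and connected in $F_d$. Let $Q_d$ be the quotient of $F_d$ by the traces.

▶ **Lemma 11.** *If $b(G,T)\le b$, then $Q_d$ has treewidth less than $c_\Lambda(6b+7)$.*

**Proof.** Suppose that some component of $Q_d$ has treewidth at least $c_\Lambda r$, where $r=6s+1$ and $s=b+1$. A component without a trace is a single stub, so this component contains a trace. By Lemma 4, each of its vertices is within distance two of a trace.

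By Proposition 10, the component has a partition into connected sets $Y_{ij}$, $1\le i,j\le r$, whose adjacencies are exactly those of $\Gamma_r$. We view them as connected sets of $F_d$. If $1<i,j<r$, then $Y_{ij}$ is adjacent only to sets whose indices each differ by at most one from $(i,j)$.

For $1\le u,v\le s$, let the *block* $B_{uv}$ be the union of the $Y_{ij}$ with $6u-4\le i\le6u$ and $6v-4\le j\le6v$. It contains everything within distance two of $Y_{6u-2,\,6v-2}$ in $Q_d$, so it contains a trace. The *link* between $B_{uv}$ and $B_{u+1,v}$ is $Y_{6u+1,\,6v-2}$. The link between $B_{uv}$ and $B_{u,v+1}$ is $Y_{6u-2,\,6v+1}$. Among all blocks and links, the only adjacencies are those between a link and its two blocks.

We transfer this structure to $G$. For $Y\subseteq V(F_d)$, let $\widehat Y$ be the union of $Y$ and all components of $G-W_d$ that have a neighbor in $Y$. The definition of the torso gives three facts.

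- If $Y$ is connected in $F_d$, then $\widehat Y$ is connected in $G$.
- If $Y$ and $Y'$ are disjoint and non-adjacent in $F_d$, then $\widehat Y$ and $\widehat{Y'}$ are disjoint.
- If $Y$ contains the trace of a route, then $\widehat Y$ contains the whole route.

So the sets $\widehat B_{uv}$ are disjoint and connected, and each contains a terminal. For a link $Y$ between blocks $B$ and $B'$, the set $\widehat B\cup\widehat Y\cup\widehat{B'}$ is connected. Take a shortest path in it from $\widehat B$ to $\widehat{B'}$. Its inner vertices lie in $\widehat Y$. They therefore avoid the other extended blocks and the paths chosen for other links. Add them to $\widehat B$. Doing so for all links gives a rooted model of the $s\times s$ grid in $G$, a contradiction. ◀

▶ **Theorem 12.** *For every $h$ there is a constant $c_h$ with the following property. Given a network with $h(G,T)\le h$, arbitrary weighted routes, and an integer $b\ge b(G,T)$, a packing of maximum weight can be computed in time $N^{c_hb}$.*

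**Proof.** Let $\mathcal S$ consist of all singletons and of the members of $\mathcal S(F_d)$ for all inner nodes $d$. This family has polynomial size. Put $q=c_\Lambda(6b+7)+2\mu$. By Lemma 3, it suffices to construct a $q$-light tree decomposition for an arbitrary packing $I$. We prove the following by induction from the leaves.

$(*)$ *For every inner node $d$ and every component $C$ of $G[V_d]$, the graph $G[C\cup\partial C]$ has a tree decomposition in which the root bag contains $\partial C$, and all nodes other than idle leaves have $q$-light bags.*

By (T1), $\partial C\subseteq A_d$. An edge of $F_d$ represents a path of $G$ that avoids $A_d$, so no edge of $F_d$ leaves $C$. Hence every part of $Q_d$ lies inside $C$ or is disjoint from $C\cup\partial C$.

Take a tree decomposition of $Q_d$ as given by Lemma 11. Replace its vertices by the parts they represent, add $A_d$ to every bag, and intersect every bag with $C\cup\partial C$. The result is a tree decomposition of the subgraph of $\mathrm{torso}(G,W_d)$ induced by $W_d\cap(C\cup\partial C)$. All its bags contain $\partial C$.

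Each bag is a union of at most $c_\Lambda(6b+7)$ parts and at most $2\mu$ singletons. A route of $I$ that meets the bag either has its trace among these parts or meets $A_d$. At most $2\mu$ routes of $I$ meet $A_d$. So every bag is $q$-light.

It remains to cover the components $C'$ of $G[C\setminus W_d]$. Each of them is a component of $G-W_d$, so $\partial C'$ is a clique of the torso and lies in one of the bags just constructed. By (T2), $C'$ is also a component of $G[V_e]$ for a child $e$ of $d$.

- If $e$ is inner, attach to that bag the decomposition that $(*)$ provides for $e$ and $C'$.
- If $e$ is an outer leaf, attach a leaf with bag $C'\cup\partial C'$. The set $C'$ contains no terminal, so every route that meets $C'$ also meets $\partial C'$. This leaf is therefore idle.

This proves $(*)$. Finally, apply $(*)$ to the root and to each component of $G$, and join the resulting decompositions under a node with an empty bag. ◀

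By Theorem 1, the linear dependence on $b$ is optimal under ETH. For plane graphs whose terminals lie on $f$ given faces, the running time is $N^{O(\sqrt f)}$.

### 3.4 The classification

▶ **Theorem 13.** *Let $\mathcal G$ be a class of networks closed under rooted minors.*

1. *If $\mathcal G$ is of type 1, then D-VDP and weighted M-VDP on $\mathcal G$ are solvable in polynomial time.*
2. *If $\mathcal G$ is of type 2, then D-VDP is NP-complete for $p\ge3$ and M-VDP is NP-hard for $p=1$. Both are solvable in time $N^{O(\sqrt k)}$, and under ETH not in time $g(k)N^{o(\sqrt k)}$ for any computable $g$. Weighted M-VDP has a QPTAS.*
3. *If $\mathcal G$ is of type 3, then D-VDP is NP-complete for $p\ge3$. It is solvable in time $N^{O(k)}$, and under ETH not in time $g(k)N^{o(k)}$ for any computable $g$. For every $\varepsilon>0$, approximating M-VDP within $k^{1-\varepsilon}$ is NP-hard, even for $p=1$.*

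**Proof.** Part 1 follows from Theorem 7. Part 3 follows from [7, Theorem 1], exhaustive search, Theorem 2, and the $n^{1-\varepsilon}$-hardness of independent set on $n$-vertex graphs [19].

In part 2 the class contains all planar networks. So the lower bounds follow from [7, Theorems 1 and 3] and from Theorem 1. The exact algorithm is Theorem 12 with $b=\lceil\sqrt{2k}\,\rceil$.

For the QPTAS, let $h$ bound $h(G,T)$ on $\mathcal G$. Let $H$ be $K_{h+1}$ with every edge subdivided once. Suppose that $H$ is an induced minor of the intersection graph of the given paths. Then every vertex of $H$ corresponds to a connected union of paths, and two such unions meet exactly if the vertices are adjacent in $H$. The unions for the $h+1$ original vertices are disjoint and contain terminals. Shortest paths through the unions for the subdivision vertices extend them to a rooted model of $K_{h+1}$, a contradiction. So the intersection graph excludes $H$ as an induced minor. Maximum weight independent set has a QPTAS on such graphs [4, Corollary 3]. ◀

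We do not settle whether the QPTAS in part 2 can be improved to a polynomial time scheme. For planar networks this question goes back to [7].

For linear programs, the boundary of type 1 can be established without any complexity assumption. The *packing polytope* of an instance is the convex hull of the incidence vectors of its packings.

▶ **Corollary 14.** *For a class closed under rooted minors, the packing polytopes of its M-VDP instances have extended formulations of polynomial size if and only if the class is of type 1.*

**Proof.** For type 1, we turn the dynamic program of Theorem 7 into a linear program, as in [13]. Introduce a nonnegative variable for every move. For every $C\in\mathcal C$, require that the variables of the moves at $C$ sum to the variables of the moves producing $C$, plus one if $C$ is a component of $G$. Let $x_P$ be the sum of the variables of the moves that select $P$.

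For arbitrary real weights, the dual program minimizes the sum of $z_C$ over the components $C$ of $G$. Its constraints are $z_C\ge w(J)+\sum_{C'\text{ produced}} z_{C'}$, one for each move. So $z=\mathrm{val}$ is optimal, and the optimum is the maximum weight of a packing. The projection onto $x$ is therefore the packing polytope.

A class of another type contains all planar networks. The proof of [7, Theorem 3] realizes every planar graph as the intersection graph of the paths of a planar instance of linear size. Stable set polytopes of planar graphs have no extended formulations of polynomial size [2]. ◀

## 4 R-VDP: Routing in rounds

R-VDP is a set cover problem. The elements are the terminal pairs, and the sets are those sets of pairs that can be served in one round. Finding a set that covers the most remaining elements is an instance of M-VDP in the same class.

▶ **Theorem 15.** *Let $\mathcal G$ be a class of networks closed under rooted minors, and let $\varepsilon>0$.*

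1. *If $\mathcal G$ is of type 1, then R-VDP has a polynomial time $(1+\ln k)$-approximation.*
2. *If $\mathcal G$ is of type 2, then R-VDP has a quasi-polynomial time $O(\log k)$-approximation.*
3. *If $\mathcal G$ is of type 3, then approximating R-VDP within $k^{1-\varepsilon}$ is NP-hard, even for $p=1$.*

*If $\mathcal G$ contains all plane networks with terminals on the outer face and $p$ is unrestricted, then approximating R-VDP within $(1-\varepsilon)\ln k$ is NP-hard.*

**Proof.** In part 1, Theorem 13 lets us run the greedy set cover algorithm exactly, which gives the ratio $1+\ln k$.

In part 2, we use the QPTAS with ratio $1/2$. If the optimum is $\rho$, every round then serves at least a fraction $1/(2\rho)$ of the remaining pairs. So $2\rho\ln k+1$ rounds suffice.

Part 3 follows from Theorem 2 and the $n^{1-\varepsilon}$-hardness of graph coloring [19].

For the last claim, the reduction in the proof of [7, Theorem 5] transforms a set cover instance with $k$ elements into an instance with $k$ terminal pairs on the outer face and the same optimum. Approximating set cover within $(1-\varepsilon)\ln k$ is NP-hard [6]. ◀
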